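# LOWER BOUNDS FOR STATIONARY LINEAR POLICY EVALUATION WITHOUT THE CHAIN STRUCTURE IN UNDISCOUNTED MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

Federgruen and Spreen showed that a multichain policy can be evaluated by elimination without finding its subchains. We ask whether successive approximations can do the same. The iterations studied are linear, have coefficients independent of time and of the transition matrix $P$, and use $P$ only through products $Pu$. From every starting point they must stay bounded and approach the gain vector. One product per sweep suffices for unichain matrices, and two suffice when the subchains are given. We prove that handling all $N$-state matrices with at most five subchains takes more than $N^{1/3}/7$ products per sweep, whatever the memory and step sizes. For iterations with the same coefficients in every state, we allow any number of products as well as arbitrary corrections from a fixed subspace. The least dimension of this subspace that handles all matrices with at most two subchains is exactly $\max(N-4,0)$.

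(DYNAMIC PROGRAMMING–SEMI-MARKOV; RELATIVE VALUE ITERATION; LOWER BOUNDS)

## 1. Introduction and Summary

Fix a stationary policy in a Markov Renewal Program (MRP) on the states $1,\dots,N$. Let $P$ be its transition matrix and $q$ its reward vector, and put $H_{ij}=P_{ij}\tau_{ij}$, where $\tau_{ij}>0$ is the mean holding time of a transition from $i$ to $j$. Write $\Pi(P)$ for the Cesàro limit of the powers of $P$, $n(P)=\operatorname{rank}\Pi(P)$ for the number of *subchains* (closed irreducible sets), and $\mathbf 1$ for a column of ones. Evaluating the policy means solving

$$g=Pg,\qquad v=q-Hg+Pv. \tag{1}$$

The gain vector $g$ is unique. The relative value vector $v$ has one free constant for each subchain. Schweitzer's data transformation [11] makes all holding times equal to one while preserving the subchains and the gain. We therefore take unit holding times, so that $g=\Pi(P)q$. Lower bounds for this case apply to MRPs in general.

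The classical treatments of (1) start by finding the subchains (cf. Howard [5], Schweitzer and Federgruen [13]). Federgruen and Spreen [4] replaced this step by reaching sets and a modified Gaussian elimination; see also Spreen [15]. For large problems one prefers iteration to elimination, and three kinds of method are in use.

*Method I: Value iteration* (cf. [14]; for recent variants and rates, Lee and Ryu [9], Zurek and Chen [20]). Put $x_{t+1}=q+Px_t$. Once periodicity is removed, $x_{t+1}-x_t\to g$ under every chain structure. The iterates, however, grow like $tg$.

*Method II: Relative value iteration* (cf. White [18]). Subtract a multiple of $\mathbf 1$ at each sweep. For unichain $P$, the damped iterates converge from every starting point. The learning algorithms of Abounadi, Bertsekas and Borkar [1] and of Wan, Naik and Sutton [17] rest on this device.

*Method III: Decomposition* (cf. Schweitzer [12]; for learning, Yu and Heidt [19]). Determine the chain structure first, and then treat the parts.

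Can Method II be extended to multichain problems without the preliminary analysis of Method III? We show that, for linear iterations with fixed coefficients, every such extension is expensive.

A *linear scheme of order* $k\ge1$ has a memory vector $x$ of arbitrary finite dimension. In one *sweep* it forms $k$ products $w_l=Pu_l$, where $u_l$ is a linear function of $x,q,w_1,\dots,w_{l-1}$. It then forms a direction $\Delta$ and a gain estimate $\gamma$. With the $u_l$ and $w_l$ stacked, a sweep reads

$$\begin{aligned}u&=Cx+Dw+Eq, & w&=(I_k\otimes P)u,\\ \Delta&=Ax+Bw+Fq, & \gamma&=C'x+D'w+E'q,\end{aligned} \tag{2}$$

where $D$ is strictly block lower triangular. The real coefficient matrices may depend on $N$ and may treat the states in any way. They may not depend on $P$, $q$ or time. The memory is updated by

$$x_{t+1}=x_t+\alpha_t\Delta_t,\qquad \alpha_t\ge0,\qquad \sum_t\alpha_t=\infty. \tag{3}$$

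The scheme *solves* $P$ if, for every $q$ and $x_0$, some steps satisfying (3) make $\{x_t\}$ bounded and give $\gamma_t\to\Pi(P)q$. The steps may be chosen with full knowledge of $P$. This framework allows reference states, momentum, fixed preconditioners, fixed aggregations and any number of auxiliary vectors.

A scheme is *uniform* if its memory consists of $N$-vectors and every $N\times N$ block of its coefficients is a multiple of $I$. It has *corrections in* a fixed subspace $\Phi\subseteq\mathbb R^N$ if, at every sweep, vectors of $\Phi$ may be added to each $u_l$, each $w_l$, each block of $\Delta$, and $\gamma$. Like the steps, the corrections may depend in any way on $P$, $q$, time and the past. Method II, with any rule for choosing the subtracted scalar, is uniform with corrections in $\mathbb R\mathbf 1$.

The results are as follows.

(a) A linear scheme that solves all $N$-state matrices with at most five subchains has order greater than $N^{1/3}/7$. A bound of the same order holds when Jacobi and Gauss–Seidel sweeps are admitted (Theorem 1). By comparison, order one suffices for unichain matrices, order two for given subchains, and order $2N^2+2$ for all matrices (Proposition 1).

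(b) Let $\dim(\Phi+\mathbb R\mathbf 1)\le N-4$. A uniform scheme with corrections in $\Phi$ that solves all strictly positive matrices fails on every $P$ with $\dim\Pi(P)\Phi<n(P)$ (Theorem 2). For $\Phi=\mathbb R\mathbf 1$ and $N\ge5$, it thus fails on *every* multichain matrix.

(c) Some uniform scheme with a correction space of dimension $\rho$ solves all matrices with at most two subchains if and only if $\rho\ge N-4$ (Theorem 3).

These bounds pass to any optimization method that takes one of the above forms when each state has a single alternative.

The restrictions of the model matter. Method I shows that boundedness cannot be dropped. The iteration $\gamma_{t+1}=\frac12(I+P)\gamma_t$ with $\gamma_0=q$ shows the same for the arbitrary starting point. Products with the transpose of $P$ also remove the obstacle (see the proof of Proposition 1). Our theorems do not cover coefficients that vary with time or adapt to $P$, as in Krylov or two-time-scale methods. The bound in (a) is a worst-case bound, and the gap between $N^{1/3}$ and $N^2$ remains open.

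The closest earlier ideas known to us come from the study of consensus in networks. The tension between bounded internal states and independence of the starting point is discussed by Kia et al. [7]. Instability of higher-order local dynamics on large networks is established by Tegling, Bamieh and Sandberg [16]. Section 2 isolates a mechanism of this kind by the classical Newton polygon method. Sections 3 and 4 use a Borsuk–Ulam theorem to show that state-dependent coefficients and global corrections do not remove it. Lemma 4 is analogous to the construction of error-correcting subspaces by Knill, Laflamme and Viola [8].

## 2. Slow Eigenvalues and the Five-State Cycle

Eliminating $u$ and $w$ from (2) gives

$$\Delta=Mx+bq,\qquad \gamma=cx+dq, \tag{4}$$

where the entries of $M,b,c,d$ are polynomials in those of $P$. We call any quadruple $(M,b,c,d)$ of real or complex matrices a *system*. It *computes* a matrix $G$ if, for all $q$ and $x_0$ over the same field, some steps in (3) make $\{x_t\}$ bounded and give $\gamma_t\to Gq$.

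**LEMMA 1.** *Let $(M,b,c,d)$ compute $G$.*

(a) *No eigenvalue of $M$ has positive real part.*

(b) *$\ker M^2=\ker M$.*

(c) *The columns of $b$ lie in the range of $M$, and $c$ vanishes on $\ker M$.*

(d) *$d+c(sI-M)^{-1}b\to G$ as $s\to0$.*

PROOF. Put $\sigma_t=\alpha_0+\dots+\alpha_{t-1}$.

(a) Suppose $\ell M=s\ell$ with $\ell\ne0$ and $\operatorname{Re}s>0$. Take $q=0$ and $\ell x_0\neq0$. Then $|\ell x_t|=|\ell x_0|\prod_{j<t}|1+\alpha_js|\ge|\ell x_0|(1+\sigma_t\operatorname{Re}s)$, which is unbounded.

(b) If $q=0$ and $M^2x_0=0$, then $x_t=x_0+\sigma_tMx_0$. Boundedness forces $Mx_0=0$.

(c) If $\ell M=0$, then $\ell x_t=\ell x_0+\sigma_t\ell bq$, so $\ell b=0$. This proves the first assertion. A solution of $Mx+bq=0$ is left unchanged by (3), and hence

$$Mx+bq=0\quad\Longrightarrow\quad cx+dq=Gq. \tag{5}$$

Taking $q=0$ gives the second assertion.

(d) By (b), $M$ is invertible on its range. By (c), $(sI-M)^{-1}bq$ therefore tends to a solution of $Mx+bq=0$. Now apply (5). Q.E.D.

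We need a way to follow small eigenvalues as a parameter varies. Let $f(s,\varepsilon)\not\equiv0$ be a polynomial in $\varepsilon$ whose coefficients are rational functions of $s$. Expand it at $s=0$ as $\sum a_{ij}s^i\varepsilon^j$. For rational $m>0$, give $s^i\varepsilon^j$ the *weight* $mi+j$. Let $\kappa$ be the least weight occurring in $f$, and put

$$f_m(z)=\sum_{mi+j=\kappa}a_{ij}z^i .$$

As $\varepsilon\downarrow0$, we have $\varepsilon^{-\kappa}f(z\varepsilon^m,\varepsilon)\to f_m(z)$ locally uniformly in $z\neq0$. A nonzero root of $f_m$ is called a *tangent of order $m$* of $f$. Two facts follow from this limit.

*T1.* The tangents of order $m$ of a product are those of its factors. A function of $s$ alone has none.

*T2.* If $f$ has a tangent with positive real part, then $f(\cdot,\varepsilon)$ has a zero with positive real part for all small $\varepsilon>0$. This is Hurwitz's theorem.

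The next lemma says that a jump in the computed value forces a nonzero eigenvalue of size $o(\varepsilon)$.

**LEMMA 2.** *Let $M,b,c,d$ be polynomial in $\varepsilon$, with $b$ a column and $c$ a row. Suppose that properties* (b) *and* (c) *of Lemma 1 hold at $\varepsilon=0$. Suppose also that*

$$\lim_{s\to0}\,[d+c(sI-M)^{-1}b]$$

*equals $1$ at $\varepsilon=0$ and equals $0$ for all small $\varepsilon>0$. Then $\chi(s,\varepsilon)=\det(sI-M(\varepsilon))$ has a tangent of some order $m>1$.*

PROOF. Let $p=\dim\ker M(0)$. Choose a basis in which $M(0)=\operatorname{diag}(0,M')$ with $M'$ invertible. The first $p$ entries of $b(0)$ and of $c(0)$ are then zero. Denote their remaining parts by $b'$ and $c'$. By hypothesis, $d(0)-c'M'^{-1}b'=1$. Put

$$\nu(s,\varepsilon)=\det\begin{bmatrix}sI-M&b\\-c&d\end{bmatrix}=\chi(s,\varepsilon)\,[d+c(sI-M)^{-1}b].$$

In the determinants defining $\chi$ and $\nu$, the first $p$ rows and the first $p$ columns vanish at $(s,\varepsilon)=(0,0)$. Hence neither has a monomial of total degree below $p$. Terms of degree $p$ come only from permutations matching these rows with these columns.

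Let $h(s,\varepsilon)$ be the determinant of the linear part of the leading $p\times p$ block. It is a form of degree $p$ containing $s^p$. The parts of degree $p$ of $\chi$ and $\nu$ are, respectively,

$$h\det(-M')\qquad\text{and}\qquad h\det(-M')\,[d(0)-c'M'^{-1}b'].$$

They are therefore equal. Let $s^i\varepsilon^{p-i}$ be the monomial of $h$ with the least exponent of $s$.

For small $\varepsilon>0$, the coefficient of $s^i$ in $\nu(\cdot,\varepsilon)$ is nonzero. Since $\nu/\chi\to0$ as $s\to0$, the polynomial $\chi$ must contain a monomial $s^{i'}\varepsilon^{j'}$ with $i'<i$. Every such monomial has $i'+j'>p$. Minimizing over them, we obtain

$$m=\min\frac{j'-(p-i)}{i-i'}>1 .$$

No monomial of $\chi$ has weight below $(m-1)i+p$. For exponents of $s$ below $i$ this follows from the choice of $m$, and for the others from the bound on total degree. This weight is attained by $s^i\varepsilon^{p-i}$ and by a minimizing monomial. Thus $\chi_m$ has at least two terms, and so has a nonzero root. Q.E.D.

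From now on, $\omega=e^{2\pi\mathrm i/5}$ and

$$\Lambda=\{\mu\neq0:\ |\arg\mu|<3\pi/10\}.$$

Since $\arg(1-\omega^{\pm1})=\mp3\pi/10$, the set $\Lambda$ consists of the combinations of $1-\omega$ and $1-\bar\omega$ with positive coefficients.

**LEMMA 3.** *Suppose that $f(s,\mu_0\varepsilon)$ has a tangent of order $m>1$ for some complex $\mu_0\ne0$. Then, for some $\mu\in\Lambda$, the function $f(s,\mu\varepsilon)$ has a tangent with positive real part.*

PROOF. Replacing $\varepsilon$ by $e^\zeta\varepsilon$ changes $f_m(z)$ into $e^{\kappa\zeta}f_m(ze^{-m\zeta})$. It thus multiplies the tangents of order $m$ by $e^{m\zeta}$. In particular, $f$ itself has such a tangent $z$. We seek one for which $\operatorname{Re}(ze^{\mathrm im\theta})>0$ with $|\theta|<3\pi/10$.

If $m$ is an integer, then $m\ge2$. The argument of $ze^{\mathrm im\theta}$ then covers an interval of length at least $6\pi/5>\pi$, which suffices.

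If $m$ is not an integer, take $\zeta=2\pi\mathrm i$. The set of tangents of order $m$ is invariant under the root of unity $e^{2\pi\mathrm im}\neq1$. Each orbit sums to zero, so some tangent has nonnegative real part. An arbitrarily small rotation makes the real part positive. Q.E.D.

EXAMPLE. Take $\gamma=q-(I-P)v$ and $\Delta=(I-P)\gamma$. For every $P$, the equilibria of this scheme are exactly the relative value vectors, and $\gamma=g$ at each of them. Let $S$ be the cyclic permutation matrix of order five, and let $P=I-\varepsilon(I-S)$. Then $M=-(I-P)^2$ has the eigenvalue $-\varepsilon^2(1-\omega)^2$, whose real part is positive. The scheme has the right equilibria under every chain structure, but diverges on an irreducible chain.

## 3. A Lower Bound on the Number of Products

State-dependent coefficients can repair the example on any given five states. We therefore build the cycle from five groups of states which the scheme cannot tell apart. The tool is the following form of a theorem of Dold [3] (cf. Matoušek [10, §6.2]).

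**Dold's Theorem.** *Let the cyclic group $\mathbb Z_5$ act on an $(n-1)$-connected space $X$. Let it also act orthogonally, with no nonzero fixed vector, on a Euclidean space $W$ of dimension at most $n$. Then every continuous equivariant map $X\to W$ has a zero.*

Let $\pi_*=(1/N,\dots,1/N)$ and $P_*=\mathbf 1\pi_*$. A $5\times5$ matrix is *circulant* if it commutes with $S$.

**LEMMA 4.** *Let $Y_1,\dots,Y_p$ be real $N\times N$ matrices, with $N\ge20p+5$. There are nonnegative matrices $U$ and $V$ with unit row sums, of sizes $N\times5$ and $5\times N$, such that $VU=I$ and every $(V-\mathbf 1\pi_*)Y_hU$ is circulant.*

PROOF. Let $X$ consist of the nonnegative $5\times N$ matrices $T$ whose entries sum to one and which have at most one nonzero entry in each column. This space is the $N$-fold join of five points, and is $(N-2)$-connected [10]. The group acts by $T\mapsto ST$.

Put $a_{lj}=\min(1,2NT_{lj})$ and $r_{lj}=\max(0,T_{lj}-1/(2N))$. The sum $r$ of all the $r_{lj}$ is at least $1/2$. Define

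$$U_{jl}=a_{lj}+\tfrac15\Big(1-\sum_{l'}a_{l'j}\Big),\qquad V_{lj}=5r_{lj}/r .$$

Both matrices are continuous in $T$, and the rows of $U$ are probability vectors. If $V_{lj}>0$, then row $j$ of $U$ is the $l$th unit vector. Hence $VU$ is diagonal, with the row sums of $V$ on its diagonal. Replacing $T$ by $ST$ changes $V$ into $SV$ and $U$ into $US^{-1}$.

Map $T$ to the following list:

(i) the vector $V\mathbf 1-\mathbf 1$, which lies in the four-dimensional space of vectors with sum zero;

(ii) for each $h$, the projection of $(V-\mathbf 1\pi_*)Y_hU$ on the twenty-dimensional orthogonal complement of the circulant matrices.

This map is equivariant when $S$ acts by multiplication in (i) and by conjugation in (ii). Its target has no nonzero fixed vector and has dimension $20p+4\le N-1$. A zero, which exists by Dold's Theorem, gives the required matrices. Q.E.D.

**THEOREM 1.** *Suppose that a linear scheme of order $k$ solves every $N$-state stochastic matrix with one or five subchains.*

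(a) *Then $N<225k^3$. In particular, $k>N^{1/3}/7$.*

(b) *If the coefficients are allowed to depend arbitrarily on the entries $P_{ij}$ with $j\le i$, then $\lfloor N/2\rfloor<225k^3$.*

PROOF. (a) Assume $N\ge225k^3$.

*Step 1: A determinant formula.* Write $\mathbf P=I_k\otimes P$ and

$$Z(s,P)=\begin{bmatrix}sI-A&-B\mathbf P\\-C&I-D\mathbf P\end{bmatrix}.$$

The block $I-D\mathbf P$ has determinant one, and its Schur complement is $sI-M(P)$. Hence

$$\det Z(s,P)=\det(sI-M(P)),\qquad \dim\ker Z(0,P)=\dim\ker M(P).$$

Define the $kN\times kN$ matrix

$$K(s)=\begin{bmatrix}0&I\end{bmatrix}Z(s,P_*)^{-1}\begin{bmatrix}B\\D\end{bmatrix}.$$

The identity $\det(I-XY)=\det(I-YX)$ gives

$$\det(sI-M(P))=\det(sI-M(P_*))\,\det\big[I-K(s)\big(I_k\otimes(P-P_*)\big)\big]. \tag{6}$$

The scheme solves $P_*$. By Lemma 1(b), $(sI-M(P_*))^{-1}$ has at most a simple pole at $s=0$. The formula for a block inverse shows that the same is true of $K(s)$.

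*Step 2: The five groups.* Take all $N\times N$ blocks of the coefficients of $s^{-1},s^0,\dots,s^{10k-1}$ in $K(s)$. There are $p=k^2(10k+1)$ of them, and $20p+5\le225k^3\le N$. Apply Lemma 4 to these blocks, and put $V'=V-\mathbf 1\pi_*$.

For a stochastic $5\times5$ matrix $R$, the matrix $P_R=URV$ is stochastic. Since $VU=I$ and $UR\mathbf 1=\mathbf 1$,

$$\Pi(P_R)=U\Pi(R)V,\qquad n(P_R)=n(R),\qquad P_R-P_*=URV'. \tag{7}$$

For $P=P_R$, the last factor in (6) is therefore $\det[I-\Gamma(s)(I_k\otimes R)]$, where

$$\Gamma(s)=(I_k\otimes V')K(s)(I_k\otimes U).$$

This matrix has size $5k\times5k$. By construction, $\Gamma(s)=\bar\Gamma(s)+O(s^{10k})$, where $\bar\Gamma$ is a Laurent polynomial with circulant $5\times5$ blocks and at most a simple pole.

*Step 3: Separation into five factors.* Let $L$ be a circulant matrix such that $R=I-\varepsilon L$ is stochastic and irreducible for small $\varepsilon>0$. By (7), the scheme solves $P_R$ for these $\varepsilon$ and for $\varepsilon=0$. Put

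$$\chi^L(s,\varepsilon)=\det(sI-M(P_R)),\qquad f(s,\varepsilon)=\det[I-\Gamma(s)(I_k\otimes R)],$$

and define $\bar f$ like $f$, with $\bar\Gamma$ in place of $\Gamma$. By (6) and T1, $\chi^L$ and $f$ have the same tangents.

We claim that $\bar f$ has these tangents too. The entries of the matrices defining $f$ and $\bar f$ are $O(s^{-1})$, and corresponding entries differ by $O(s^{10k})$. Every monomial of $f-\bar f$ thus has an exponent of $s$ of at least $10k-(5k-1)=5k+1$.

On the other hand, by (6) and Lemma 1(b), the order of $f(s,0)$ at $s=0$ is

$$\dim\ker M(P_I)-\dim\ker M(P_*).$$

This is at most $5k$, because $Z(0,P_I)-Z(0,P_*)$ has rank at most $5k$. The least weight in $f$ is therefore at most $5km$, while all weights in $f-\bar f$ are larger. Hence $f_m=\bar f_m$ for every $m$, which proves the claim.

The eigenvectors of $S$ diagonalize all circulant matrices. For $l=0,\dots,4$, take the eigenvector on which $S$ has eigenvalue $\omega^l$. Let $\mu_l$ be the corresponding eigenvalue of $L$, and $\Gamma_l(s)$ the $k\times k$ matrix of corresponding eigenvalues of the blocks of $\bar\Gamma(s)$. Then $\mu_0=0$, and

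$$\bar f(s,\varepsilon)=\prod_{l=0}^4F^{(l)}(s,\mu_l\varepsilon),\qquad F^{(l)}(s,\mu)=\det[I-(1-\mu)\Gamma_l(s)]. \tag{8}$$

The functions $F^{(l)}$ do not depend on $L$. By T1, the tangents of $\chi^L$ are those of the factors in (8) with $l\ne0$.

*Step 4: The contradiction.* First take $L=I-S$. Choose $z\in\mathbb R^5$ with $z^{\mathsf T}\mathbf 1=0$ and $z^{\mathsf T}z=1$. In the system (4) for $P_R$, replace $b,c,d$ by

$$bUz,\qquad z^{\mathsf T}Vc,\qquad z^{\mathsf T}VdUz .$$

Properties (b) and (c) of Lemma 1 are preserved. By Lemma 1(d) and (7), the limit in Lemma 2 equals $z^{\mathsf T}\Pi(R)z$. This is $1$ at $\varepsilon=0$. It is $0$ for small $\varepsilon>0$, since all entries of $\Pi(R)$ are then $1/5$. Thus $\chi^L$ has a tangent of order $m>1$, and so has $F^{(l)}(s,(1-\omega^l)\varepsilon)$ for some $l\neq0$.

By Lemma 3, there is $\mu\in\Lambda$ such that $F^{(l)}(s,\mu\varepsilon)$ has a tangent with positive real part. Write $\mu=\beta(1-\omega)+\beta'(1-\bar\omega)$ with $\beta,\beta'>0$. Choose $h$ with $hl\equiv1\pmod5$, and put

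$$L'=\beta(I-S^h)+\beta'(I-S^{-h}).$$

Step 3 applies to $L'$, whose $l$th eigenvalue is $\mu$. Hence $\chi^{L'}$ has a tangent with positive real part. By T2, $M(P_{I-\varepsilon L'})$ has an eigenvalue with positive real part for small $\varepsilon>0$. This contradicts Lemma 1(a), since $P_{I-\varepsilon L'}$ is unichain.

(b) Given $(P,q)$ on $\lfloor N/2\rfloor$ states, run the scheme on

$$\hat P=\begin{bmatrix}0&P\\I&0\end{bmatrix},\qquad \hat q=\begin{bmatrix}q\\q\end{bmatrix}.$$

If $N$ is odd, append a state with reward zero that moves to state 1. The fixed vectors of $\hat P$ and $P$ correspond, so $n(\hat P)=n(P)$. The first blocks of the vectors $\hat P^t\hat q$ are $q,Pq,Pq,P^2q,P^2q,\dots$, so the first block of the gain is $\Pi(P)q$.

The entries of $\hat P$ on and below the diagonal do not depend on $P$, and a product with $\hat P$ requires one product with $P$. We thus obtain a scheme of order $k$ with fixed coefficients on $\lfloor N/2\rfloor$ states, to which part (a) applies. Q.E.D.

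Part (b) covers Jacobi, Gauss–Seidel and overrelaxation sweeps in the natural order of the states. For comparison we record three upper bounds, which use standard constructions.

**PROPOSITION 1.** (a) *One scheme of order one solves all unichain $N$-state matrices.*

(b) *For each list of subchains, one scheme of order two solves all $N$-state matrices with exactly those subchains.*

(c) *One scheme of order $2N^2+2$ solves all $N$-state stochastic matrices.*

PROOF. (a) Use White's scheme $\Delta=q+Px-x-x_1\mathbf 1$, $\gamma=x_1\mathbf 1$, with step $1/2$; here $x_1$ is the first component of $x$. We have $M\mathbf 1=-\mathbf 1$, and $M$ agrees with $P-I$ modulo $\mathbf 1$. The eigenvalues of $I+M/2$ are therefore $1/2$ and the numbers $(1+\lambda)/2$, where $\lambda\ne1$ is an eigenvalue of $P$. Hence the iterates converge. Multiplying the limit equation by $\Pi(P)$ gives $\gamma=\Pi(P)q$.

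(b) Run the scheme of (a) on all subchains at once, using one product. Store $\gamma_i$ for each transient state $i$, and give it the direction $(P\gamma-\gamma)_i$, using a second product. With step $1/2$, the iteration matrix is block triangular and has spectral radius below one. The limit $\gamma$ is correct on the subchains and satisfies $\gamma=P\gamma$, so it equals $g$.

(c) Apply gradient descent with a small constant step to

$$\|(I-P)\gamma\|_2^2+\|\gamma+(I-P)v-q\|_2^2 .$$

The iterates $(\gamma,v)$ converge to a minimizer of this convex quadratic, which is a solution of (1). A sweep takes two products with $P$ and two with $P^{\mathsf T}$. With $e_j$ the $j$th unit vector, $(P^{\mathsf T}r)_j=\sum_i[P(r_ie_j)]_i$. Each product with $P^{\mathsf T}$ can thus be replaced by $N^2$ products with $P$. Q.E.D.

## 4. Uniform Schemes with Arbitrary Corrections

In this section the order is unrestricted. To defeat arbitrary corrections, we look for left eigenvectors of $P$ that annihilate $\Phi$. The following lemma finds the directions of the five-state cycle inside any four-dimensional space of vectors with sum zero.

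**LEMMA 5.** *Let $Y$ be a four-dimensional space of real row vectors with $Y\mathbf 1=0$. There is $y\in Y+\mathrm iY$ with the following properties.*

(a) *The map $x\mapsto yx$ takes $\mathbb R^N$ onto $\mathbb C$.*

(b) *For each $\mu\in\Lambda$ and all sufficiently small $\varepsilon>0$, some strictly positive stochastic matrix $P$ satisfies $yP=(1-\varepsilon\mu)y$.*

PROOF. For $l$ modulo 5, let $C_l$ be the closed cone of complex numbers with arguments in $[2\pi l/5,2\pi(l+1)/5]$.

*Step 1: Choice of $y$.* For each integer $n\geq 2$, choose a continuous function $\psi\ge0$ on the unit circle with $\sum_l\psi(\omega^{-l}z)=1$ that vanishes outside the arc $[-1/n,2\pi/5+1/n]$. For $y$ on the unit sphere of $Y+\mathrm iY$, put

$$t_{jl}=\psi(\omega^{-l}y_j/|y_j|),\qquad s_l(y)=\sum_jt_{jl}y_j,$$

with $t_{jl}=1/5$ when $y_j=0$. The functions $s_l$ are continuous, and $s_l(\omega y)=\omega s_{l-1}(y)$. Their Fourier coefficients $G_h=\sum_l\omega^{-hl}s_l$ satisfy

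$$G_0=0,\qquad G_h(\omega y)=\omega^{1-h}G_h(y).$$

Thus $(G_2,G_3,G_4)$ is an equivariant map from a seven-dimensional sphere to a six-dimensional real space with no nonzero fixed vector. By Dold's Theorem it has a zero, at which $s_l=\omega^ls_0$ for all $l$.

Let $n\to\infty$ along a subsequence on which these zeros and their weights converge. We obtain $y\neq0$ and $t_{jl}\ge0$ such that

$$\sum_lt_{jl}=1,\qquad t_{jl}y_j\in C_l,\qquad \sum_jt_{jl}y_j=\omega^ls_0 . \tag{9}$$

Call the nonzero numbers $t_{jl}y_j$ the *pieces* of $C_l$. A nonempty sum of pieces of one cone cannot vanish. Hence $s_0\neq0$, and every cone has a piece. Both $s_0$ and $\omega s_0$ are real combinations of the $y_j$, which proves (a).

*Step 2: A polygon.* Starting at $a=s_0/(\omega-1)$, lay the pieces end to end, cone by cone and in order of increasing argument. By (9), the pieces of $C_l$ lead from $\omega^la$ to $\omega^{l+1}a$. The path is therefore closed.

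Let $x$ be an endpoint of a piece of $C_0$ with argument $\theta$. Then $x-a$ is a sum of pieces with arguments in $[0,\theta]$, and $\omega a-x$ is a sum of pieces with arguments in $[\theta,2\pi/5]$. Consequently,

$$(\omega-1)x=\omega(x-a)+(\omega a-x)$$

lies in the cone with arguments $[\theta,\theta+2\pi/5]$. Since $\arg(\omega-1)=7\pi/10$, the point $x$ lies in the cone with arguments $[\theta-7\pi/10,\theta-3\pi/10]$. It follows that

$$\operatorname{Im}(\mu xe^{-\mathrm i\theta})\le0\qquad\text{for all }\mu\in\Lambda. \tag{10}$$

By rotation, (10) holds at the endpoints of the pieces of every cone.

Merge pieces having the same direction; these are cyclically consecutive. This gives edges $z_h=p_h-p_{h-1}$, indexed cyclically, where $z_h$ is the sum of the $y_j$ in one direction. Since every $C_l$ contains one of these directions, the angle from $z_h$ to $z_{h+1}$ lies in $(0,4\pi/5]$.

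For $\mu\in\Lambda$ we can therefore write

$$\mu p_h=\beta_hz_h-\beta_h'z_{h+1} \tag{11}$$

with real coefficients. Apply (10) at $p_h$ for the directions of $z_h$ and of $z_{h+1}$. The first gives $\beta_h'\ge0$ and the second gives $\beta_h\ge0$.

*Step 3: The matrix.* Let $Q$ be the Markov generator on the edges with rate $\beta_h$ from $h$ to $h+1$ and rate $\beta_h'$ from $h+1$ to $h$. By (11),

$$(zQ)_h=\mu p_{h-1}-\mu p_h=-\mu z_h .$$

For small $\kappa>0$, the matrix $R=I+\kappa Q$ is stochastic and satisfies $zR=(1-\kappa\mu)z$.

For $y_j\ne0$, let $h(j)$ be the edge with the direction of $y_j$. When $y_i\neq0$, put

$$P^\mu_{ij}=R_{h(i)h(j)}\,\frac{|y_j|}{|z_{h(j)}|}\quad\text{if }y_j\ne0,\qquad P^\mu_{ij}=0\quad\text{if }y_j=0 .$$

Choose arbitrary probability vectors for the other rows. Then $P^\mu$ is stochastic, and $yP^\mu=(1-\kappa\mu)y$.

Finally, given $\mu\in\Lambda$, choose $\eta>0$ with $\mu-\eta\in\Lambda$, and carry out this construction for $\mu-\eta$. For small $\varepsilon>0$, the matrix

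$$P=\Big(1-\frac{\varepsilon}{\kappa}-\varepsilon\eta\Big)I+\frac{\varepsilon}{\kappa}P^{\mu-\eta}+\varepsilon\eta P_*$$

is stochastic and strictly positive. Since $yP_*=0$, it satisfies $yP=(1-\varepsilon\mu)y$. Q.E.D.

**THEOREM 2.** *Let $\dim(\Phi+\mathbb R\mathbf 1)\le N-4$. Suppose that a uniform scheme with corrections in $\Phi$ solves every strictly positive stochastic $N\times N$ matrix. Then it solves no stochastic matrix $P$ with $\dim\Pi(P)\Phi<n(P)$.*

PROOF. Suppose that a row vector $y$ satisfies $y\Phi=0$ and $yP=\lambda y$. Multiply every $N$-vector in a sweep by $y$. The corrections disappear, and each product with $P$ becomes multiplication by $\lambda$. Since the scheme is uniform, what remains is a system

$$\Sigma(\lambda)=(M(\lambda),b(\lambda),c(\lambda),d(\lambda))$$

with scalar input $yq$ and scalar output $y\gamma$. Its entries are real polynomials in $\lambda$ that depend only on the scheme. Moreover, $y\Pi(P)=y$ if $\lambda=1$, and $y\Pi(P)=0$ otherwise.

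By the dimension assumption, Lemma 5 applies to a space $Y$ annihilating $\Phi+\mathbb R\mathbf 1$. By part (a) of that lemma, every complex input and starting point of $\Sigma(\lambda)$ comes from real ones for the scheme. By part (b), $\Sigma(1-\varepsilon\mu)$ therefore computes $0$, for each $\mu\in\Lambda$ and all small $\varepsilon>0$.

Assume that the scheme also solves some $P$ with $\dim\Pi(P)\Phi<n(P)$. The real row vectors with $y=y\Pi(P)$ form a space of dimension $n(P)$. Some nonzero one annihilates $\Pi(P)\Phi$, and it satisfies $y\Phi=0$ and $yP=y$. Thus $\Sigma(1)$ computes $1$.

By Lemmas 1 and 2, $\det(sI-M(1-\varepsilon))$ has a tangent of order $m>1$. By Lemma 3 and T2, there is $\mu\in\Lambda$ such that $M(1-\varepsilon\mu)$ has an eigenvalue with positive real part for all small $\varepsilon>0$. This contradicts Lemma 1(a). Q.E.D.

**THEOREM 3.** *For $0\le\rho\le N$, the following are equivalent.*

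(a) *Some uniform scheme with a correction space of dimension $\rho$ solves every $N$-state stochastic matrix with at most two subchains.*

(b) *Some such scheme solves every $N$-state stochastic matrix.*

(c) *$\rho\ge N-4$.*

PROOF. Clearly (b) implies (a).

Suppose that (a) holds with $\rho\le N-5$. Choose a real $y\neq0$ annihilating $\Phi+\mathbb R\mathbf 1$. After scaling, $y=\pi^1-\pi^2$ for two probability vectors with disjoint supports. Let row $i$ of $P$ be $\pi^2$ if $\pi_i^2>0$, and $\pi^1$ otherwise. Then $n(P)=2$ and $\Pi(P)=P$. Since $\pi^1$ and $\pi^2$ agree on $\Phi$, we have $\Pi(P)\Phi\subseteq\mathbb R\mathbf 1$. This contradicts Theorem 2. Hence (a) implies (c).

Now assume (c). Let $J$ be a set of $N-\rho\le4$ states, and let $\Phi$ consist of the vectors vanishing on $J$. With $W=(I-P)/4$, use unit steps in the uniform scheme

$$\gamma=q-(I-P)v,\qquad z=W\gamma,\qquad \Delta=\tfrac14(z-Wz). \tag{12}$$

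Let $(g,v^*)$ solve (1). Choose the corrections so that, after the first sweep, $v=v^*$, $\gamma=g$ and $z=0$ outside $J$. Write $e$ for the restriction of $v-v^*$ to $J$, and $W_J$, $P_J$ for the principal submatrices on $J$. Since $Wg=0$, (12) gives

$$(\gamma_t-g)_J=-4W_Je_t,\qquad e_{t+1}=(I-W_J^2+W_J^3)e_t. \tag{13}$$

Every eigenvalue $\lambda$ of a nonnegative matrix of order at most four and spectral radius at most one satisfies $|\operatorname{Im}\lambda|\le1-\operatorname{Re}\lambda$ (Dmitriev and Dynkin [2], Kellogg and Stephens [6]). A nonzero eigenvalue of $W_J$ thus has the form $\zeta=re^{\mathrm i\theta}$, with $0<r\le1/2$ and $|\theta|\le\pi/4$. In this range $|1-\zeta|\le1$, and

$$\cos2\theta-r\cos3\theta=(1-2r\cos\theta)\cos2\theta+r\cos\theta\ge r/\sqrt2 .$$

Therefore

$$|1-\zeta^2+\zeta^3|^2=1-2r^2(\cos2\theta-r\cos3\theta)+r^4|1-\zeta|^2\le1-\sqrt2\,r^3+r^4<1 .$$

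A zero eigenvalue of $W_J$ is semisimple, because the powers of $P_J$ are bounded. By (13), $e_t$ converges to a vector of $\ker W_J$, and $\gamma_t\to g$. This proves (b). Q.E.D.

For $N\le4$, (12) solves (1) under every chain structure with no corrections at all. For $N\ge5$ no uniform scheme does so. When $\rho>0$, the corrections in the last proof use the solution itself. They serve only to show that the bound $N-4$ cannot be raised in this model.
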